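# EFFICIENT ESTIMATION IN NONSINGULAR POLYNOMIAL EQUATION MODELS WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an ordinary equation model, the means of the observations at $m$ sites satisfy an unknown equation. Wei (2014) obtained consistency along a subsequence and asymptotic normality by letting the number of repeated observations per site tend to infinity. Here that number is fixed, and may be one, while $m\to\infty$. The equation is polynomial, the means are unknown points of a known ball, and the errors are normal with a common covariance matrix in a known compact set of positive definite matrices. The hypersurface is assumed to be nonsingular in the ball and transversal to its boundary. The empirical distribution of the means is assumed to approach, at a polynomial rate, a law that covers a piece of every component. Under two identifiability conditions, the Kiefer–Wolfowitz maximum likelihood estimator is proved to be $\sqrt m$-consistent, asymptotically normal and locally asymptotically minimax. Its likelihood ratio statistic has a chi-squared limit. Ellipse fitting and polynomial errors-in-variables regression are covered. The gain in asymptotic variance over adjusted least squares can be arbitrarily large.

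Key words and phrases: Algebraic hypersurfaces, Errors in variables, Incidental parameters, Mathematical equation models, Profile likelihood, Semiparametric efficiency.

JEL classification: C13, C14

## 1. Introduction

Many scientific laws are implicit relations between quantities that are all measured with error. A standard example is a set of points scattered about an ellipse. Each point has its own unknown mean, the means satisfy a conic equation, and often each point is measured only once. Polynomial regression with errors in both variables is a second example. In both, every new site brings a new nuisance parameter.

Wei (2014) treated such data by ordinary equation models, in which the means satisfy $F(\mu)=\sum_{l=1}^q\beta_l^*\psi_l(\mu)=0$. His Theorem 3.1 gives a subsequence of penalized least squares estimators converging to $\beta^*$, and his Theorem 3.2 gives asymptotic normality of the estimated function. Both keep the number $m$ of sites fixed and let the number $N$ of repeated observations grow, so that every mean is estimated consistently. The likelihood theory of Amemiya and Fuller (1988) likewise lets the error variance shrink.

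For fixed error variance, the main general method is adjusted least squares. It was introduced for quadrics by Kukush, Markovsky and Van Huffel (2004); see Usevich and Markovsky (2016) for general hypersurfaces and an account of Shklyar's consistency theorem. González-Sanz, Mordant, Samperio and Sen (2025) proved $\sqrt m$-consistency and central limit theorems for algebraic sets under normal errors with known covariance matrix. Sleem, Kiani and Lagoa (2026) considered wider classes of basis functions. These methods correct a fixed set of moments and do not address the smallest attainable variance.

That question is settled for straight lines. Bickel and Ritov (1987) constructed efficient estimators. Van der Vaart (1996) and Murphy and van der Vaart (1996) proved efficiency of the mixture maximum likelihood estimator of Kiefer and Wolfowitz (1956). These proofs use a one-dimensional sufficient statistic for the unknown mean, which makes the efficient score explicit. Curved equations generally allow no such reduction. For nonlinear models, the estimators of Tsiatis and Ma (2004) are efficient when a working model for the distribution of the means is correct. To the author's knowledge, asymptotic normality of the Kiefer–Wolfowitz estimator at fixed error variance has not been established for ellipses or for polynomial regression.

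This article establishes asymptotic normality and efficiency for nonsingular polynomial equations of any degree and dimension, under normal errors and the conditions of Theorem 3.1. In that setting, the conclusions of Wei's two theorems hold along the whole sequence, for every fixed $N\ge1$, and with a limiting covariance matrix that cannot be improved. The main new step is Theorem 3.4. It shows that genuine scores approximate the efficient score closely enough to absorb the logarithmic factors in the convergence rate of normal mixtures.

The model and the estimator are introduced in Section 2, and the results are stated in Section 3. Section 4 gives illustrations and Section 5 a discussion. The proofs are in the supplementary materials at the end.

Throughout, $|\cdot|$ is the Euclidean norm, $\phi_\Sigma$ is the $\mathrm N(0,\Sigma)$ density, $W_1$ is the Wasserstein distance of order one, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $C$ and $\kappa$ may change from line to line.

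## 2. Polynomial Equation Models

### 2.1 The Model and the Estimator

Let $p,q\ge2$, and let $\psi_1,\dots,\psi_q$ be known, linearly independent real polynomials on $\mathbb R^p$. Put $F_\beta=\sum_l\beta_l\psi_l$. For a known closed ball $M$, put $Z_\beta=\{x\in M:F_\beta(x)=0\}$. The observations are independent, with

$$y_{ij}\sim \mathrm N(\mu_i,\Sigma),\qquad \mu_i\in Z_\beta,\qquad i=1,\dots,m,\quad j=1,\dots,N. \tag{1}$$

The unit vector $\beta$ and the means $\mu_i$ are unknown. The matrix $\Sigma$ belongs to a known compact set $\mathcal S$ of positive definite matrices. This set may be a single matrix, a segment of multiples of one matrix, or a set of full dimension. Write $y_i=(y_{i1},\dots,y_{iN})\in\mathbb R^{pN}$.

**Definition 2.1.** *A triple $(\beta,\Sigma,\Gamma)$ is admissible if $|\beta|=1$, $\Sigma\in\mathcal S$, and $\Gamma$ is a probability measure on $Z_\beta$. The Kiefer–Wolfowitz estimator $(\hat\beta,\hat\Sigma,\hat\Gamma)$ is any measurable maximizer, over admissible triples, of*

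$$\sum_{i=1}^m\log\int\prod_{j=1}^N\phi_\Sigma(y_{ij}-x)\,d\Gamma(x). \tag{2}$$

*The maximum of (2) over $\Gamma$ alone is denoted by $\mathrm{pl}(\beta,\Sigma)$.*

The support constraint can be written as $\int_M F_\beta^2\,d\Gamma=0$. Hence the admissible triples form a compact set, with the weak topology for $\Gamma$, and the maximum exists. The mixture in (2) only defines the estimator: the means in (1) are not random.

Fix a unit vector $\beta^*$ and a matrix $\Sigma^*$ in the interior of $\mathcal S$ relative to its affine hull. Write $F=F_{\beta^*}$ and $Z=Z_{\beta^*}$, and fix a probability measure $G$ on $Z$. Signs are always chosen so that $\beta^t\beta^*\ge0$.

Let the columns of the $q\times(q-1)$ matrix $E$ be an orthonormal basis of $(\beta^*)^\perp$. The local parameter $\theta$ consists of $E^t\beta$ followed by linear coordinates of $\Sigma-\Sigma^*$ in the span of $\mathcal S-\Sigma^*$. Thus $\theta=0$ corresponds to $(\beta^*,\Sigma^*)$.

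**Definition 2.2.** *For $c>0$, $\mathcal N_m(c)$ is the set of configurations $(\theta,\mu_1,\dots,\mu_m)$ in (1) with*

$$|\theta|\le m^{-1/2}\log m,\qquad W_1\Big(\frac1m\sum_{i=1}^m\delta_{\mu_i},\,G\Big)\le m^{-c}.$$

The estimator uses neither $G$ nor $c$.

### 2.2 Efficient Information

The following lemma places all nearby mixing distributions on the same set $Z$.

**Lemma 2.1.** *Suppose that $\nabla F\neq0$ on $Z$ and that $\nabla F$ is not normal to $\partial M$ at any point of $Z\cap\partial M$. Then there is a smooth map $(\beta,x)\mapsto T_\beta x$, defined near $\{\beta^*\}\times Z$, such that $T_\beta$ is a homeomorphism from $Z$ onto $Z_\beta$ and $T_{\beta^*}$ is the identity on $Z$.*

For $\theta$ near $0$ and a probability measure $\gamma$ on $Z$, put

$$k_\theta(y\mid x)=\prod_{j=1}^N\phi_\Sigma(y_j-T_\beta x),\qquad f_{\theta,\gamma}(y)=\int k_\theta(y\mid x)\,d\gamma(x),\qquad f^*=f_{0,G}.$$

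The score for $\theta$ is $\dot\ell=\partial_\theta\log f_{\theta,G}|_{\theta=0}$. The score operator $B:L^2(G)\to L^2(f^*)$ is the conditional expectation

$$Ba(y)=\frac1{f^*(y)}\int a(x)k_0(y\mid x)\,dG(x).$$

Let $\lambda$ be the componentwise projection of $\dot\ell$ onto the closure of the range of $B$. The efficient score and the efficient information are

$$\tilde\ell=\dot\ell-\lambda,\qquad \mathcal I=\int\tilde\ell\,\tilde\ell^{\,t}f^*.$$

## 3. Asymptotic Aspects of Maximum Likelihood Estimation

### 3.1 Convergence of the Estimator

The main theorem concerns consistency and asymptotic normality for fixed $N$.

**Theorem 3.1.** *Fix $N\ge1$ and $c>0$. For each large $m$, let the data follow (1) under an arbitrary configuration in $\mathcal N_m(c)$, with parameter $\theta_m$ corresponding to $(\beta_m,\Sigma_m)$. Then $\mathcal I$ is positive definite and*

$$\sqrt m\,(\hat\theta-\theta_m)\xrightarrow[m\to\infty]{d}\mathrm N(0,\mathcal I^{-1})$$

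*if the following conditions hold:*

*(i) $\nabla F\ne0$ on $Z$, and $\nabla F$ is not normal to $\partial M$ at any point of $Z\cap\partial M$.*

*(ii) Each irreducible factor of $F$ over $\mathbb C$ vanishes on a nonempty relatively open subset of $Z\setminus\partial M$ on which $G$ dominates a positive multiple of surface measure.*

*(iii) $F_\beta$ vanishes on the support of $G$ only if $\beta$ is a multiple of $\beta^*$.*

*(iv) Either $N\ge2$, or $\Delta=0$ is the only matrix in the span of $\mathcal S-\Sigma^*$ with $\nabla F^t\Delta\nabla F=0$ throughout $Z$.*

For irreducible $F$, condition (ii) requires only one small piece of the hypersurface to be covered. Condition (iii) is uniqueness of the ordinary equation model. It follows from (i) and (ii) when no $\psi_l$ has degree larger than that of $F$, because a polynomial vanishing on the support of $G$ is then a multiple of $F$.

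Condition (iv) holds when $\Sigma$ is known, or known up to a scalar. It holds for every $\mathcal S$ if $Z\setminus\partial M$ has a point of nonzero Gaussian curvature, because the unit normals then fill an open subset of the sphere.

The counterpart of Wei's Theorem 3.2 follows. Let $V_f$ be any normed function space containing the $\psi_l$, and let $(\mathcal I^{-1})_{11}$ be the leading $(q-1)\times(q-1)$ block of $\mathcal I^{-1}$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $\sqrt m(F_{\hat\beta}-F_{\beta_m})$ converges in distribution to a centered Gaussian element $\mathcal F$ of $V_f$. For every continuous linear functional $\mathcal L$,*

$$\mathrm{Var}[\mathcal L(\mathcal F)]=v^tE(\mathcal I^{-1})_{11}E^tv,\qquad v=(\mathcal L\psi_1,\dots,\mathcal L\psi_q)^t.$$

*This conclusion and that of Theorem 3.1 also hold when $\theta_m=0$ and the means are drawn independently from $G$.*

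Confidence regions for the equation can be formed without estimating $\mathcal I$.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*

$$2\Big\{\mathrm{pl}(\hat\beta,\hat\Sigma)-\max_{\Sigma\in\mathcal S}\mathrm{pl}(\beta_m,\Sigma)\Big\}\xrightarrow[m\to\infty]{d}\chi^2_{q-1}.$$

### 3.2 Optimality

A nonnegative loss function is bowl-shaped if its sublevel sets are convex and symmetric about the origin.

**Theorem 3.3.** *Assume (i)–(iv) and $0<c<1/(p+2)$. Let $\rho$ be bowl-shaped and $X\sim\mathrm N(0,\mathcal I^{-1})$. Every sequence of estimators $\tilde\theta$ satisfies*

$$\liminf_{m\to\infty}\ \sup_{\mathcal N_m(c)}\mathbb E\,\rho\big(\sqrt m(\tilde\theta-\theta)\big)\ge\mathbb E\,\rho(X).$$

*If $\rho$ is also bounded and continuous, the maximum risk of $\hat\theta$ converges to $\mathbb E\rho(X)$.*

### 3.3 Approximation of the Efficient Score

The operator $B$ is strongly smoothing, and the definition of $\lambda$ does not place it in the range of $B$. The next theorem provides an approximate solution of $Ba=\lambda$.

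**Theorem 3.4.** *Assume (i) and (ii). For $0<\eta<1/2$ there is a vector $a_\eta$ of entire functions on $\mathbb C^p$, real on $\mathbb R^p$, such that for every compact $\mathcal K\subset\mathbb C^p$ and every $A>0$,*

$$\sup_{\mathcal K}|a_\eta|\le C_{\mathcal K}\,\eta^{-2},\qquad 
\Big\|\dot\ell-B\Big(a_\eta-\int a_\eta\,dG\Big)-\tilde\ell\Big\|_{L^2(f^*)}\le C_A\Big(\log\frac1\eta\Big)^{-A}.$$

With $\eta=\exp(-\sqrt{\log m})$, the direction $a_\eta$ has size $m^{o(1)}$, while the error is smaller than every negative power of $\log m$. The proof of Theorem 3.1 uses both properties.

## 4. Illustrations

### 4.1 Ellipses and Polynomial Regression

Consider the conic $28x_1^2+28x_2^2+52x_1x_2-162=0$ of Wei (2014), or any other ellipse. Let the $\psi_l$ span the polynomials of degree at most two, and let $M$ contain the ellipse in its interior. If the means are equally spaced in angle along a fixed arc, the distance in Definition 2.2 is $O(1/m)$ and (i)–(iv) hold. The ellipse is therefore estimated efficiently from one observation per site, even when all entries of $\Sigma\in\mathcal S$ are unknown.

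Next consider $x_2=g(x_1)$, where $g$ is a polynomial with $2\le\deg g\le d$, and take the basis $x_2,1,x_1,\dots,x_1^d$. For balls centered at the origin, (i) fails for at most finitely many radii. If the first marginal of $G$ dominates a positive multiple of Lebesgue measure on some interval, then (ii)–(iv) hold, again for $N=1$ and unknown $\Sigma\in\mathcal S$.

### 4.2 Comparison with Adjusted Least Squares

Let $N=1$, let $\Sigma$ be the known identity matrix, and take $\psi_1=x_2-x_1^2$, $\psi_2=1$, $\beta^*=(1,0)^t$. Under $G$, let $x_1$ be uniform on $[0,1]\cup[b,b+1]$, where $b\ge2$. Let $M$ be a sufficiently large ball centered at the origin.

The adjusted moment matrix estimates $\mathrm{diag}(0,1)$. Its off-diagonal entry is the sample mean of $Y_2-Y_1^2+1$, where $(Y_1,Y_2)$ denotes an observation. To first order, the adjusted least squares estimate of $\theta=\beta_2$ is minus this entry. Its asymptotic variance is thus

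$$3+4\int x_1^2\,dG\ \ge\ 2b^2.$$

Now take $Q=1-x_1/b$, and let $g_Q$ be the polynomial unbiased estimator of $FQ$. The identity (S8) below, the Cauchy–Schwarz inequality and the Hermite expansion of $g_Q$ give

$$\mathcal I^{-1}\le\Big(\int Q\,dG\Big)^{-2}\int\sum_{\alpha\neq0}\frac{\{\partial^\alpha(FQ)\}^2}{\alpha!}\,dG.$$

Here $\int Q\,dG=(b-1)/(2b)\ge1/4$. On the parabola, the nonzero derivatives of $FQ$ are

$$-2x_1Q,\quad Q,\quad -2Q+4x_1/b,\quad -1/b,\quad 6/b.$$

All are bounded on the support of $G$, uniformly in $b$. The asymptotic variance of the maximum likelihood estimator therefore stays bounded as $b\to\infty$, while that of adjusted least squares diverges.

## 5. Concluding Discussions

Under the conditions of Theorem 3.1, growing replication is unnecessary, and maximum likelihood attains the exact local minimax constant without a parametric model for the positions of the means.

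The assumptions are not weaker than those of Wei (2014) in every respect. When $N\to\infty$, his results allow continuous basis functions and nonnormal errors, whereas polynomial bases and normal errors are used here. Hypersurfaces with singular points in $M$ and limiting designs with finite support are not covered. The results concern a global maximizer of (2), and nothing is claimed about the convergence of a particular algorithm.

## Supplementary Materials: Proofs

### S.1 Proof of Lemma 2.1

Near each point of $Z$ there is a smooth vector field $\xi$ that is tangent to $\partial M$ and satisfies $\xi\cdot\nabla F=1$. At interior points take $\nabla F/|\nabla F|^2$. At boundary points, normalize the component of $\nabla F$ tangent to the spheres concentric with $M$. A partition of unity gives a compactly supported field, tangent to $\partial M$, with $\xi\cdot\nabla F=1$ near $Z$.

Its flow $\Phi_s$ preserves $M$. For small $\epsilon$, the map $(x,s)\mapsto\Phi_sx$ is a bijection from $Z\times[-\epsilon,\epsilon]$ onto $M\cap\{|F|\le\epsilon\}$, with $F(\Phi_sx)=s$. For $\beta$ near $\beta^*$ this set contains $Z_\beta$, and $s\mapsto F_\beta(\Phi_sx)$ has positive derivative and exactly one zero $s(\beta,x)$. By the implicit function theorem, $s(\beta,x)$ is smooth, also for $x$ in a neighborhood of $Z$. Put $T_\beta x=\Phi_{s(\beta,x)}x$. ∎

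### S.2 The Gaussian Transform

The density $k_\theta$ factors into the density of the site mean $\bar y$ and a density of the residuals that does not involve $x$. Hence $\dot\ell=\dot\ell_0(\bar y)+\dot\ell_1$. The term $\dot\ell_1$ has mean zero under every $k_0(\cdot\mid x)$ and is independent of $\bar y$. The range of $B$ consists of functions of $\bar y$, so $\lambda$ is the projection of $\dot\ell_0$.

In S.2 and S.3, $y\in\mathbb R^p$ denotes the site mean. Linear coordinates are chosen so that $\Sigma^*/N$ is the identity, and function spaces are complex. With $\phi$ the standard normal density, the density of $y$ is $f_0=\phi w$, where

$$w(y)=\int e^{x\cdot y-|x|^2/2}dG(x),\qquad w(y+t)\le e^{C|t|}w(y),\qquad|\partial^\alpha w|\le C_\alpha w. \tag{S1}$$

For $\omega\in\{w,1/w\}$ and $h\in L^2(\phi\omega)$, define $Uh(z)=\int h(y)\phi(y-z)\,dy$ for $z\in\mathbb C^p$. This is a form of the transform of Bargmann (1961). By the Cauchy–Schwarz inequality, $Uh$ is entire and $|Uh(z)|\le C\|h\|e^{C|z|^2}$. The adjoint of $B:L^2(G)\to L^2(f_0)$ is $B^*h=Uh|_Z$.

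Write $z=s+i\tau$, and let $dz$ be Lebesgue measure on $\mathbb C^p$. Completing the square gives

$$Uh(z)e^{-|z|^2/2}=(2\pi)^{-p/4}e^{-is\cdot\tau}\int h(y)\phi(y)^{1/2}e^{-|y-2s|^2/4}e^{i\tau\cdot y}\,dy. \tag{S2}$$

Put $\|u\|_\omega^2=\int|u(z)|^2e^{-|z|^2}\omega(2s)\,dz$. Part (c) of the next lemma is a version of the division inequality of Malgrange (1956).

**Lemma S.1.** *(a) The norms $\|Uh\|_\omega$ and $\|h\|_{L^2(\phi\omega)}$ are equivalent. Every entire $u$ with $\|u\|_\omega<\infty$ equals $Uh$ for some $h\in L^2(\phi\omega)$.*

*(b) For $h_1\in L^2(\phi w)$ and $h_2\in L^2(\phi/w)$,*

$$\int h_1\overline{h_2}\,\phi=\pi^{-p}\int Uh_1\,\overline{Uh_2}\,e^{-|z|^2}dz.$$

*(c) Let $r_0=\sqrt p+1$. If $P$ is a polynomial of degree at most $d$ and $v$ is entire, then for every $\alpha$,*

$$|\partial^\alpha P(z)\,v(z)|^2e^{-|z|^2}\le C_{p,d}\int_{|\zeta-z|\le r_0}|P(\zeta)v(\zeta)|^2e^{-|\zeta|^2}d\zeta.$$

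*Proof.* Plancherel's theorem in $\tau$, applied to (S2), gives

$$\|Uh\|_\omega^2=(2\pi)^{p/2}\int|h(y)|^2\phi(y)\int e^{-|y-2s|^2/2}\omega(2s)\,ds\,dy.$$

By (S1) the inner integral is comparable to $\omega(y)$, which proves the equivalence. The same computation with Parseval's identity and no weight proves (b). The integrals converge absolutely by the Cauchy–Schwarz inequality.

If $\|u\|_\omega<\infty$, then $u(z)e^{z\cdot z/2}$ is square integrable on each tube $\{|s|\le C\}$. By the mean value inequality, its $L^2(d\tau)$ norms are locally bounded in $s$. The Paley–Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III, Theorem 2.3) represents such a function as $\int g(y)e^{z\cdot y}dy$, with $g(y)e^{s\cdot y}\in L^2(dy)$ for every $s$. Thus $u=Uh$ for $h=g/\phi$, and the last display shows that $h\in L^2(\phi\omega)$.

For (c), each coefficient of $P$ is at most $2^{pd}$ times the geometric mean of $|P|$ on the unit torus (Mahler, 1962). By subharmonicity, $|v(0)|$ is at most the geometric mean of $|v|$ there. So $|\partial^\alpha P(0)v(0)|$ is at most a constant times the maximum of $|Pv|$ on the torus. The mean value inequality bounds this maximum by a constant times the $L^2$ norm on $\{|\zeta|\le r_0\}$. Apply the result to $P(z+\zeta)$ and $v(z+\zeta)e^{-\bar z\cdot\zeta}$. ∎

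**Lemma S.2.** *Let $\|h\|_{L^2(f_0)}\le1$ and $u=Uh$. There are entire functions $v,r$ with $u=Fv+r$ and the following property. If $\|u\|_{L^2(G)}\le\eta\le\eta_0$ and $R=(\log(1/\eta))^{1/4}$, then*

$$|r(z)|\le e^{-\kappa R^4}\qquad\text{for }|z|\le3R.$$

*The constants $\eta_0,\kappa>0$ do not depend on $h$. In particular, $B^*h=0$ if and only if $Uh/F$ is entire.*

*Proof.* By (i) and (ii), $F$ has no repeated factor. The complex manifold $V=\{z:F(z)=0,\ \nabla F(z)\ne0\}$ has one connected component for each irreducible factor, because an irreducible complex variety remains connected after removal of a proper algebraic subset. Each component contains one of the real pieces in (ii).

Near a point of such a piece, write $V$ as a holomorphic graph over $p-1$ coordinates, with real points lying over real coordinates. In this chart $u$ is bounded by $C$ on a fixed polydisc and has $L^2$ norm at most $C\eta$ on a smaller real cube. It is uniformly Lipschitz on that cube, so its maximum there is at most $C\eta^{2/(p+1)}$. The two-constants theorem for a disc slit along a segment, applied one variable at a time, gives $|u|\le C\eta^\kappa$ on a complex neighborhood. Hadamard's three-circles inequality along finite chains of coordinate balls then gives

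$$|u|\le C\eta^\kappa\quad\text{on any fixed compact subset of }V, \tag{S3}$$

with constants depending on the subset.

For the rest of this proof, change coordinates linearly and rescale $F$ so that it is monic in $z_p$ of degree $d=\deg F$. Write $z=(z',z_p)$. The roots of $F(z',\cdot)$ are $O(1+|z'|)$. Put

$$v(z)=\frac1{2\pi i}\oint\frac{u(z',\zeta)}{F(z',\zeta)(\zeta-z_p)}\,d\zeta,\qquad r=u-Fv.$$

The contour is a circle of radius $C(1+|z|)$ that encloses $z_p$ and all the roots, at distance at least one from them. Both $v$ and $r$ are entire, and $|r(z)|\le Ce^{C|z|^2}$. By Cauchy's formula, $r$ is a polynomial in $z_p$ of degree less than $d$.

The discriminant of $F$ in $z_p$ is not identically zero. Over a fixed small closed ball of values $z'$, the $d$ roots are therefore distinct, and they form a compact subset of $V$. Since $r=u$ at these roots, Lagrange interpolation and (S3) give $|r|\le C\eta^\kappa$ on a fixed ball $\{|z-z_0|\le\rho_0\}$.

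Apply the three-circles inequality about $z_0$ with radii $\rho_0$, $4R$ and $R^{3/2}$. The weight of the inner radius tends to $1/3$ as $R\to\infty$. For large $R$, it follows that $\log|r|\le-\kappa R^4/4+CR^3$ on $\{|z-z_0|\le4R\}$, which proves the bound.

If $B^*h=0$, letting $\eta\to0$ gives $r=0$. The converse holds because $F=0$ on $Z$. ∎

### S.3 Proof of Theorem 3.4

The components of $\dot\ell_0$ are treated separately, so $\lambda$ is scalar in this subsection. For a nonzero polynomial $P$, let

$$\mathcal E_P=\{h\in L^2(f_0):Uh/P\text{ is entire}\}.$$

Unweighted spaces of this kind were studied by Newman and Shapiro (1966). By Lemma S.2, $\mathcal E_F=\ker B^*$. If $\Pi$ is the orthogonal projection onto $\mathcal E_F$, then $\lambda=\dot\ell_0-\Pi\dot\ell_0$.

The next proof measures the regularity of an operator by conjugating it with translations and modulations, as in Cordes (1979).

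**Lemma S.3.** *The function $\lambda f_0^{1/2}$ is a Schwartz function.*

*Proof.* For $\zeta\in\mathbb C^p$, define $J_\zeta:\mathcal E_F\to L^2(f_0)$ by

$$UJ_\zeta h=F(\cdot+\zeta)\,\frac{Uh}F=\sum_\alpha\frac{\zeta^\alpha}{\alpha!}\,\partial^\alpha F\,\frac{Uh}{F}.$$

Integrate Lemma S.1(c) against $w(2s)$, and use (S1) and Lemma S.1(a). This shows that $J_\zeta$ is a polynomial in $\zeta$ with bounded operators as coefficients. The operator $J_0$ is the inclusion. The same construction for $F(\cdot+\zeta)$ and the shift $-\zeta$ gives an inverse, so the range of $J_\zeta$ is exactly $\mathcal E_{F(\cdot+\zeta)}$.

For $t\in\mathbb R^p$, consider the unitary operators on $L^2(f_0)$ given by

$$\mathsf M_th(y)=e^{it\cdot y}h(y),\qquad \mathsf T_th(y)=h(y+t)\{f_0(y+t)/f_0(y)\}^{1/2}.$$

Factor $\mathsf T_t=\mathsf D_t\mathsf S_t$, where $\mathsf S_th(y)=h(y+t)\{\phi(y+t)/\phi(y)\}^{1/2}$ and $\mathsf D_t$ is multiplication by $\{w(y+t)/w(y)\}^{1/2}$. By (S1), $\mathsf S_t$ is bounded, with inverse $\mathsf S_{-t}$. All derivatives of $\log w$ of positive order are bounded, so $t\mapsto\mathsf D_t$ is infinitely differentiable in operator norm.

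Direct substitution shows that, up to entire factors without zeros, $U\mathsf M_th(z)$ equals $Uh(z+it)$ and $U\mathsf S_th(z)$ equals $Uh(z+t/2)$. Consequently,

$$\mathsf M_t\mathcal E_F=\operatorname{Range}(J_{it}),\qquad \mathsf T_t\mathcal E_F=\operatorname{Range}(\mathsf D_tJ_{t/2}).$$

Let $\mathsf A_t$ be either $J_{it}$ or $\mathsf D_tJ_{t/2}$. Near $t=0$, the orthogonal projection onto its range is $\mathsf A_t(\mathsf A_t^*\mathsf A_t)^{-1}\mathsf A_t^*$, which is smooth in operator norm. By unitarity, these two projections are $\mathsf M_t\Pi\mathsf M_t^{-1}$ and $\mathsf T_t\Pi\mathsf T_t^{-1}$.

The score $\dot\ell_0$ is a finite sum of terms

$$y^\alpha\,w(y)^{-1}\int b_\alpha(x)e^{x\cdot y-|x|^2/2}\,dG(x),$$

with $|\alpha|\le2$ and $b_\alpha$ bounded. By (S1), $\dot\ell_0f_0^{1/2}$ is a Schwartz function. Therefore $\mathsf T_t\Pi\dot\ell_0=(\mathsf T_t\Pi\mathsf T_t^{-1})\mathsf T_t\dot\ell_0$ is smooth in $t$ near $0$, and the same holds with $\mathsf M_t$.

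It follows that all derivatives and all polynomial multiples of $(\Pi\dot\ell_0)f_0^{1/2}$ belong to $L^2(dy)$. These properties characterize Schwartz functions. ∎

**Lemma S.4.** *If $\|h\|_{L^2(f_0)}\le1$ and $\|B^*h\|_{L^2(G)}\le\eta<1/2$, then $|\int h\lambda f_0|\le C_A(\log(1/\eta))^{-A}$ for every $A$.*

*Proof.* It suffices to consider small $\eta$. Put $\Lambda=U(\lambda w)$, noting that $\lambda w\in L^2(\phi/w)$. There are $a_n$ with $Ba_n\to\lambda$ in $L^2(f_0)$. Hence $\Lambda$ is the locally uniform limit of

$$U(wBa_n)(z)=\int a_n(x)e^{x\cdot z}\,dG(x).$$

Since $F=0$ on $Z$, this gives

$$F(\partial)\Lambda=0. \tag{S4}$$

In (S2), write $\lambda w\phi^{1/2}=(\lambda f_0^{1/2})w^{1/2}$. Lemma S.3 and (S1) give rapid decay in $s$ relative to $w(2s)^{1/2}$, and integration by parts in $y$ gives rapid decay in $\tau$. Thus

$$|\partial^\alpha\Lambda(z)|\le C_{A,\alpha}(1+|z|)^{-A}e^{|z|^2/2}w(2s)^{1/2} \tag{S5}$$

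for $\alpha=0$ and every $A$. Cauchy's estimates on polydiscs of radius $(1+|z|)^{-1}$ extend this to every $\alpha$.

Take $u=Uh=Fv+r$ and $R$ from Lemma S.2. Let $\chi$ be a smooth cutoff that equals one on $\{|z|\le R\}$ and vanishes outside $\{|z|\le2R\}$, with derivatives bounded uniformly in $R\ge1$. By Lemma S.1(b),

$$\pi^p\int h\lambda f_0=\int\{(1-\chi)u+\chi r+\chi Fv\}\,\overline\Lambda\,e^{-|z|^2}dz.$$

The first term is $O(R^{-A})$ for every $A$, by (S5) and $\|u\|_w\le C$. The second is $O(R^{-A})$ by Lemma S.2.

For the third term, let $\bar\partial=\partial/\partial\bar z$. Then $F(z)e^{-|z|^2}=F(-\bar\partial)e^{-|z|^2}$ and $\bar\partial v=0$. Integration by parts turns the term into

$$\int v\;F(\bar\partial)(\chi\overline\Lambda)\;e^{-|z|^2}dz. \tag{S6}$$

Because $F$ has real coefficients, (S4) shows that $F(\bar\partial)(\chi\overline\Lambda)$ vanishes outside $\{R\le|z|\le2R\}$. On that set it obeys the bound in (S5).

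Choose $\alpha$ such that $\partial^\alpha F$ is a nonzero constant. For $R\ge r_0$, Lemma S.1(c) gives

$$\int_{|z|\le2R}|v|^2e^{-|z|^2}w(2s)\,dz\le C\int_{|z|\le3R}|u-r|^2e^{-|z|^2}w(2s)\,dz\le C.$$

By the Cauchy–Schwarz inequality, (S6) is $O(R^{-A})$ for every $A$. Since $R^4=\log(1/\eta)$, the lemma follows. ∎

To prove Theorem 3.4, use Tikhonov regularization:

$$h=\eta^2(BB^*+\eta^2)^{-1}\lambda,\qquad a_\eta=\eta^{-2}Uh.$$

Then $\|h\|\le\|\lambda\|$, which gives the bound on $a_\eta$. Also $Ba_\eta=\lambda-h$, so

$$\|h\|^2+\eta^{-2}\|B^*h\|^2=\int h\lambda f_0\le\|\lambda\|^2.$$

If $\lambda\neq0$, Lemma S.4 applies to $h/\|\lambda\|$ and gives $\|h\|^2\le C_A(\log(1/\eta))^{-A}$. If $\lambda=0$, this bound is trivial.

Constants lie in the range of $B$, so $\int\lambda f_0=0$ and $\int a_\eta\,dG=-\int hf_0$. The error in the theorem is therefore $h-\int hf_0$, whose norm is at most $\|h\|$. ∎

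### S.4 Nonsingularity and a Preliminary Rate

From now on, $y\in\mathbb R^{pN}$ again denotes all observations at a site.

**Lemma S.5.** *There is a finite vector $g_\theta(y)$ of polynomials of bounded degree, with coefficients smooth in $\theta$, such that $\int g_\theta k_\theta(\cdot\mid x)=0$ for all $x\in Z$ and $\partial_\theta\int g_\theta f^*$ is injective at $\theta=0$. Moreover, $\mathcal I$ is positive definite.*

*Proof.* For a polynomial $Q$, the statistic

$$g_{\theta,Q}(y)=\big[\exp\{-\mathrm{tr}(\Sigma\nabla^2)/(2N)\}(F_\beta Q)\big](\bar y)$$

has mean $F_\beta(\mu)Q(\mu)$ when $\bar y\sim\mathrm N(\mu,\Sigma/N)$. The derivative of $\int g_{\theta,Q}f^*$ at $0$ in a direction $(b,\Delta)$, with $b\perp\beta^*$, is

$$\int\Big[F_bQ-\frac1{2N}\mathrm{tr}\{\Delta\nabla^2(FQ)\}\Big]dG. \tag{S7}$$

If $N\ge2$, also include the entries of $(y_1-y_2)(y_1-y_2)^t/2-\Sigma$, for which the derivative is $-\Delta$.

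Suppose that all these derivatives vanish. If $N\ge2$, then $\Delta=0$. If $N=1$, taking $Q=F\,\nabla F^t\Delta\nabla F$ in (S7) shows that $\nabla F^t\Delta\nabla F=0$ on the support of $G$. By Lemma S.2 this polynomial vanishes on $Z$, so $\Delta=0$ by (iv). Taking $Q=F_b$ now gives $b=0$ by (iii). Since $\theta$ has finite dimension, finitely many of the statistics suffice.

Differentiate $\int g_\theta f_{\theta,G}=0$, and note that $g_0$ is orthogonal to the range of $B$. This gives

$$\partial_\theta\int g_\theta f^*\Big|_{\theta=0}=-\int g_0\dot\ell^{\,t}f^*=-\int g_0\tilde\ell^{\,t}f^*. \tag{S8}$$

Injectivity of the left side implies that $\mathcal I$ is positive definite. ∎

Fix a sequence of configurations as in Theorem 3.1. Decreasing $c$ enlarges $\mathcal N_m(c)$, so assume $c<1/2$. Let $\gamma_m$ be the empirical distribution of the points $T_{\beta_m}^{-1}\mu_i$. Then $\bar f=f_{\theta_m,\gamma_m}$ is the average of the true densities of $y_1,\dots,y_m$, and $\|\bar f-f^*\|_1\le Cm^{-c}$.

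Write $L=\log m$, $\ell_m(f)=\sum_i\log f(y_i)$ and $\mathcal B=\{|y|\le L^{2/3}\}$. Gaussian tail bounds give three facts:

- All $y_i$ lie in $\mathcal B$ with probability tending to one.
- Every admissible density is at least $\exp(-CL^{4/3})$ on $\mathcal B$.
- For $\theta$ near $0$, the integral over $\mathcal B^c$ of a fixed polynomial times $f_{\theta,\gamma}$ or $f_{\theta,\gamma}^2/f^*$ is $O(m^{-A})$ for every $A$, uniformly in $(\theta,\gamma)$.

The following covering bound is also needed:

$$\begin{gathered}\text{Any class of entire functions with }|g(z)|\le me^{C|z|^2}\text{ has a net}\\ \text{of radius }e^{-L^2}\text{ in the supremum norm on }\mathcal B\text{ with at most }\exp(L^{C'})\text{ members.}\end{gathered} \tag{S9}$$

Indeed, Cauchy's estimates on the polydisc of radius $2L^{2/3}$ allow the Taylor series to be truncated at degree $CL^2$. After rescaling $\mathcal B$ to the unit ball, there remain $O(L^{2pN})$ coefficients, each at most $\exp(CL^{4/3})$. Round them to accuracy $e^{-2L^2}$ and choose one member of the class from each nonempty cell.

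The next lemma combines this bound, in the manner of Ghosal and van der Vaart (2001), with an argument of Zhang (2009) for nonrandom means. Put

$$\mathcal A_D=\{(\theta,\gamma):|\theta|+H(f_{\theta,\gamma},\bar f)\le L^D/\sqrt m\}.$$

**Lemma S.6.** *For every $A$ there is $D$ such that, with probability tending to one, every admissible triple whose density satisfies $\ell_m(f)\ge\ell_m(\bar f)-L^A$ corresponds to a member of $\mathcal A_D$.*

*Proof.* Apply (S9) to the admissible densities with $H(f,\bar f)>\epsilon$. Each such $f$ is at most $(1+1/m)f_j$ on $\mathcal B$ for some member $f_j$ of the net. By the arithmetic–geometric mean inequality,

$$\prod_{i=1}^m\mathbb E\sqrt{f_j(y_i)/\bar f(y_i)}\le\Big(\int\sqrt{f_j\bar f}\Big)^m\le e^{-m\epsilon^2/2}.$$

By Markov's inequality, the probability that some such $f$ has $\ell_m(f)\ge\ell_m(\bar f)-L^A$ is at most

$$o(1)+\exp\{L^{C'}+(L^A+1)/2-m\epsilon^2/2\}.$$

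This tends to zero for $\epsilon=L^{D-1}/\sqrt m$ and large $D$.

Now take any sequence of admissible triples with $H(f,\bar f)\le\epsilon$. Every limit point $(\beta,\Sigma,\Gamma)$ satisfies $\Gamma*\mathrm N(0,\Sigma)=G*\mathrm N(0,\Sigma^*)$. Both mixing measures have compact support, so the quadratic growth of the log moment generating functions forces $\Sigma=\Sigma^*$. Then $\Gamma=G$, and $\beta=\beta^*$ by (iii). Thus $\theta\to0$ uniformly over these triples, and Lemma 2.1 applies to them.

The moments of $\bar f$ converge to those of $f^*$, and $\int g_{\theta_m}\bar f=0$. For large $m$, Lemma S.5 and the Cauchy–Schwarz inequality therefore give

$$\kappa|\theta-\theta_m|\le\Big|\int g_\theta\bar f\Big|=\Big|\int g_\theta(\bar f-f)\Big|\le CH(f,\bar f).$$

Together with $|\theta_m|\le L/\sqrt m$, this proves the lemma. ∎

### S.5 Expansion of the Likelihood

Fix $D\ge2$. A quantity is called *negligible* if it is $O(L^{-A})$ for every $A$, uniformly over $\mathcal A_D$. For a random quantity, each such bound is required to hold with probability tending to one. The symbol $\varepsilon_m$ denotes any negligible quantity.

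Take $a=a_\eta$ from Theorem 3.4 with $\eta=e^{-\sqrt L}$. For $(\theta,\gamma)\in\mathcal A_D$ and $|t|\le2L^D/\sqrt m$, put

$$d\gamma_t=\Big\{1-t\cdot\Big(a-\int a\,d\gamma\Big)\Big\}d\gamma.$$

For large $m$ the factor in braces is at least $1/2$, so $\gamma_t$ is a probability measure. Let $s_{\theta,\gamma}$ and $\dot s_{\theta,\gamma}$ be the gradient and Hessian of $t\mapsto\log f_{\theta+t,\gamma_t}$ at $t=0$. The first three derivatives of this map are bounded by $m^{o(1)}(1+|y|)^6$ throughout the stated range of $t$.

Define $s^*=s_{0,G}$ in the same way. By Theorem 3.4, $\|s^*-\tilde\ell\|_{L^2(f^*)}$ is negligible.

**Lemma S.7.** *Uniformly over $\mathcal A_D$:*

*(a) $\sup_{\mathcal B}|f_{\theta,\gamma}/f^*-1|$ is negligible, and $\int(f_{\theta,\gamma}-\bar f)^2/f^*\le CL^{2D}/m$.*

*(b) $\|s_{\theta,\gamma}-\tilde\ell\|_{L^2(f^*)}$ is negligible.*

*(c) $\int s_{\theta,\gamma}\bar f=-\mathcal I(\theta-\theta_m)+\varepsilon_m/\sqrt m$ and $\int\dot s_{\theta,\gamma}\bar f=-\mathcal I+\varepsilon_m$.*

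*Proof.* The triangle inequality gives $\|f_{0,\gamma}-f^*\|_1\le Cm^{-c}$. Put $K=\lfloor L^{3/4}\rfloor$. For $|\alpha|\le K$, the Hermite polynomial in $\bar y$ that is unbiased for $x^\alpha$ under $k_0(\cdot\mid x)$ has second moment at most $(CK)^K=m^{o(1)}$, uniformly on $Z$. By the Cauchy–Schwarz inequality,

$$\Big|\int x^\alpha\,d(\gamma-G)\Big|\le m^{-c/2+o(1)}.$$

A polynomial of degree at most $K$ that is bounded by one on a fixed cube has coefficients of total absolute size at most $C^K=m^{o(1)}$. Two approximations now apply.

If $g$ is smooth on a fixed neighborhood of $Z$, multiply it by a fixed cutoff. Jackson's theorem approximates the product on a cube within $C_j\|g\|_{C^j}K^{-j}$ by a polynomial of degree at most $K$. If instead $g$ is entire, its Taylor polynomial approximates it on the cube within $Ce^{-K}\sup_{\mathcal K}|g|$, where $\mathcal K$ is a sufficiently large fixed polydisc. In the two cases, respectively,

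$$\Big|\int g\,d(\gamma-G)\Big|\le C_j\|g\|_{C^j}K^{-j}\quad(j\ge1),\qquad
\Big|\int g\,d(\gamma-G)\Big|\le Ce^{-K}\sup_{\mathcal K}|g|. \tag{S10}$$

For $x\in Z$, write $k_0(y\mid x)=e(x,y)\prod_j\phi_{\Sigma^*}(y_j)$. The function $e(\cdot,y)$ extends to an entire function. Its modulus is at most $Ce^{C|y|}$ on $\mathcal K$, and it is at least $e^{-C|y|}/C$ on $Z$. The second bound in (S10) gives

$$|f_{0,\gamma}(y)/f^*(y)-1|\le Ce^{C|y|-K}.$$

This is negligible on $\mathcal B$, where also $k_\theta/k_0=1+O(m^{-1/2+o(1)})$. The first part of (a) follows. For the second part, the integral over $\mathcal B$ is at most $CH^2(f_{\theta,\gamma},\bar f)$, and the integral over $\mathcal B^c$ is $o(1/m)$.

For (b), note that

$$s_{\theta,\gamma}(y)=\frac{\int\{\partial_\theta\log k_\theta(y\mid x)-a(x)\}\,k_\theta(y\mid x)\,d\gamma(x)}{f_{\theta,\gamma}(y)}+\int a\,d\gamma.$$

Replacing $\theta$ by $0$ changes this by at most $m^{-1/2+o(1)}(1+|y|)^4$. At $\theta=0$, cancel the common factor $\prod_j\phi_{\Sigma^*}(y_j)$ and replace $\gamma$ by $G$.

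The function $\partial_\theta\log k_\theta|_{\theta=0}$ is a quadratic polynomial in $y$ with coefficients smooth in $x$. Apply the first bound in (S10) to the term containing it. Apply the second bound to the denominator and to the terms containing $a$, using $\sup_{\mathcal K}|a|\le Ce^{2\sqrt L}$. Since $e^{2\sqrt L-K}$ is negligible,

$$|s_{0,\gamma}(y)-s^*(y)|\le C_AL^{-A}e^{C|y|}\qquad\text{for every }A.$$

This proves (b).

For (c), use $\int s_{\theta,\gamma}f_{\theta,\gamma}=0$. By (a), (b) and the Cauchy–Schwarz inequality,

$$\int s_{\theta,\gamma}\bar f=\int\tilde\ell\,(\bar f-f_{\theta,\gamma})+\varepsilon_m/\sqrt m.$$

The map $(\theta,x)\mapsto k_\theta(\cdot\mid x)/f^*$ is smooth into $L^2(f^*)$ near $\{0\}\times Z$. By Lemma S.2, $\int\tilde\ell\,k_0(\cdot\mid x)=0$ for every $x\in Z$, including points outside the support of $G$. Hence, uniformly on $Z$,

$$\int\tilde\ell\,k_\theta(\cdot\mid x)=\Xi(x)\theta+O(|\theta|^2), \tag{S11}$$

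where $\Xi$ is smooth near $Z$ and $\int\Xi\,dG=\int\tilde\ell\,\dot\ell^{\,t}f^*=\mathcal I$. By (S10), $\int\tilde\ell f_{\theta,\gamma}=\mathcal I\theta+\varepsilon_m/\sqrt m$. This also applies to $(\theta_m,\gamma_m)$, and subtraction proves the first assertion of (c).

Finally, $\int\dot s_{\theta,\gamma}f_{\theta,\gamma}=-\int s_{\theta,\gamma}s_{\theta,\gamma}^tf_{\theta,\gamma}$, which equals $-\mathcal I+\varepsilon_m$ by (a) and (b). By (a), replacing $f_{\theta,\gamma}$ with $\bar f$ on the left changes the integral by at most $m^{-1/2+o(1)}$. ∎

Put

$$S_m=\sum_{i=1}^m\{s^*(y_i)-\mathbb Es^*(y_i)\},\qquad Q_m(\theta)=(\theta-\theta_m)^tS_m-\frac m2(\theta-\theta_m)^t\mathcal I(\theta-\theta_m).$$

**Lemma S.8.** *The vector $S_m/\sqrt m$ converges in distribution to $\mathrm N(0,\mathcal I)$. Uniformly over $\mathcal A_D$ and $|t|\le2L^D/\sqrt m$,*

$$\ell_m(f_{\theta+t,\gamma_t})-\ell_m(f_{\theta,\gamma})=Q_m(\theta+t)-Q_m(\theta)+\varepsilon_m. \tag{S12}$$

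*Proof.* Lemma S.7(a) and Theorem 3.4 give $\int s^*s^{*t}\bar f\to\mathcal I$. The functions $k_{\theta_m}(\cdot\mid x)/f^*$ are bounded in $L^2(f^*)$, so Theorem 3.4 and (S11) give $\max_i|\mathbb Es^*(y_i)|\to0$. Hence $\mathrm{Var}(S_m)/m\to\mathcal I$. The third absolute moments of the summands are at most $m^{o(1)}$, and Lyapunov's theorem proves the first assertion.

The density $f_{\theta+t,\gamma_t}$ and its first two derivatives at $t=0$ satisfy the growth bound in (S9). Combine (S9) with the lower bound for densities on $\mathcal B$. It follows that the classes $\{s_{\theta,\gamma}-s^*\}$ and $\{\dot s_{\theta,\gamma}\}$ have nets on $\mathcal B$ of radius $1/m$ with at most $\exp(L^C)$ members. Their elements are bounded by $m^{o(1)}$ there.

Apply Bernstein's inequality to the members of these nets, truncated to $\mathcal B$, and take a union bound. With probability tending to one, every component $g$ of a member of either class satisfies

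$$\Big|\sum_ig(y_i)-m\int g\bar f\Big|\le\sqrt m\,L^{C}\|g\|_{L^2(f^*)}+m^{o(1)}.$$

Here $\bar f\le2f^*$ on $\mathcal B$ bounds the variances. Lemma S.7 now gives

$$\sum_is_{\theta,\gamma}(y_i)=S_m-m\mathcal I(\theta-\theta_m)+\sqrt m\,\varepsilon_m,\qquad\sum_i\dot s_{\theta,\gamma}(y_i)=-m\mathcal I+m\varepsilon_m.$$

Insert these expressions in Taylor's formula in $t$. When all $y_i\in\mathcal B$, the third-order remainder is at most $m^{1+o(1)}|t|^3\le m^{-1/2+o(1)}$. This proves (S12). ∎

### S.6 Proofs of Theorems 3.1–3.3 and Corollary 3.1

**Proof of Theorems 3.1 and 3.2.** The two-sided comparison below is that of Murphy and van der Vaart (2000).

The full maximum of (2), and its maximum subject to $\beta=\beta_m$, are both at least $\ell_m(\bar f)$. By Lemma S.6 there is $D_0\ge2$ such that, with probability tending to one, both maximizers have their parameters in

$$\Theta_m=\{|\theta|\le L^{D_0}/\sqrt m\}.$$

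The gradient of $\theta\mapsto\ell_m(f_{\theta,\gamma_m})$ at $\theta_m$ has mean zero and variance $O(m)$. Its Hessian is $O(mL^3)$ on $\Theta_m$ when all $y_i\in\mathcal B$. Thus, for some $A$ and with probability tending to one,

$$\mathrm{pl}(\theta)\ge\ell_m(f_{\theta,\gamma_m})\ge\ell_m(\bar f)-L^A\qquad\text{for all }\theta\in\Theta_m.$$

Let $\gamma(\theta)$ attain $\mathrm{pl}(\theta)$. A second application of Lemma S.6 gives $D\ge D_0$ such that, with probability tending to one, $(\theta,\gamma(\theta))\in\mathcal A_D$ for all $\theta\in\Theta_m$.

For $\theta,\theta'\in\Theta_m$, apply (S12) with $\gamma=\gamma(\theta)$ and $t=\theta'-\theta$. Since $\gamma_t$ is a competitor at $\theta'$,

$$\mathrm{pl}(\theta')-\mathrm{pl}(\theta)\ge Q_m(\theta')-Q_m(\theta)+\varepsilon_m.$$

Exchanging $\theta$ and $\theta'$ gives the reverse inequality. Therefore

$$\sup_{\theta\in\Theta_m}|\mathrm{pl}(\theta)-\mathrm{pl}(\theta_m)-Q_m(\theta)|\xrightarrow{p}0. \tag{S13}$$

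By Lemma S.5, $\mathcal I$ is positive definite. The maximizer $\theta^\circ=\theta_m+\mathcal I^{-1}S_m/m$ of $Q_m$ lies in $\Theta_m$ with probability tending to one. By (S13),

$$\frac m2(\hat\theta-\theta^\circ)^t\mathcal I(\hat\theta-\theta^\circ)=Q_m(\theta^\circ)-Q_m(\hat\theta)=o_p(1).$$

So $\sqrt m(\hat\theta-\theta_m)=\mathcal I^{-1}S_m/\sqrt m+o_p(1)$, and Lemma S.8 proves Theorem 3.1.

The same argument applies to the maximum subject to $\beta=\beta_m$. Let the subscript $2$ denote the covariance coordinates. The statistic in Theorem 3.2 equals

$$m^{-1}\big(S_m^t\mathcal I^{-1}S_m-S_{m,2}^t\mathcal I_{22}^{-1}S_{m,2}\big)+o_p(1),$$

where the second term is absent if $\Sigma$ is known. Its limit is the squared length of a projection of rank $q-1$ of a standard normal vector. ∎

**Proof of Corollary 3.1.** The delta method gives $\sqrt m(\hat\beta-\beta_m)\to\mathrm N(0,E(\mathcal I^{-1})_{11}E^t)$ in distribution. The map $\beta\mapsto F_\beta$ is linear and continuous, which proves the first assertion.

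For a random sample from any law on $M$, partition $M$ into cubes of side $\delta$. The expected $W_1$ distance between the empirical and true laws is at most $C\{\delta+(m\delta^p)^{-1/2}\}$, which is $O(m^{-1/(p+2)})$ for $\delta=m^{-1/(p+2)}$. For $c<1/(p+2)$, the random configuration thus lies in $\mathcal N_m(c)$ with probability tending to one. Theorem 3.1 holds for every sequence in these sets, and hence uniformly over them. Conditioning on the means completes the proof. ∎

**Proof of Theorem 3.3.** By monotone convergence, it suffices to treat bounded $\rho$. Fix $\eta$ and put

$$dG_t=\Big\{1-t\cdot\Big(a_\eta-\int a_\eta\,dG\Big)\Big\}dG.$$

For $t$ near $0$, the densities $f_{t,G_t}$ are positive and smooth in $t$, with continuous Fisher information. The family is therefore differentiable in quadratic mean. By Theorem 3.4, its information $\mathcal I_\eta$ at $t=0$ tends to $\mathcal I$ as $\eta\to0$.

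For independent observations from such a family with $\mathcal I_\eta$ nonsingular, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that

$$\sup_{\mathcal H}\liminf_{m\to\infty}\max_{h\in\mathcal H}\mathbb E_{t=h/\sqrt m}\,\rho\big(\sqrt m(\tilde\theta-t)\big)\ge\int\rho\,d\mathrm N(0,\mathcal I_\eta^{-1}),$$

where $\mathcal H$ ranges over finite sets.

These observations can be generated by taking $\theta=t$, drawing $x_i$ independently from $G_t$, setting $\mu_i=T_\beta x_i$, and then sampling from (1). For fixed $h$, the law of $\mu_i$ is within $O(m^{-1/2})$ of $G$ in $W_1$. By the bound in the preceding proof, the configuration lies in $\mathcal N_m(c)$ with probability tending to one. Each risk in the last display is therefore at most the supremum of the risk over $\mathcal N_m(c)$, plus $o(1)$. Letting $\eta\to0$ proves the lower bound.

For bounded continuous $\rho$, attainment follows from Theorem 3.1, which holds along every sequence of configurations in $\mathcal N_m(c)$. ∎
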